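\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathtt{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\title{On the exact cost of resolution in the VC dimension of\\ group convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group convolutional neural network (GCNN) with global pooling can be run at any resolution $r$ with the same parameters. We ask how much VC dimension a given ReLU architecture gains per doubling of $r$, and we determine the asymptotic constant. For standard filters and at least two channels per layer, the VC dimension is $D\log_2 r+O(\log\log r)$, where $D$ is the number of filter weights. The biases do not count, and the group plays no role. For arbitrary widths and arbitrary finitely supported kernel bases on periodic grids, the constant exists and is an integer. For the worst kernel basis it equals $D_1+\dots+D_L$ for every architecture, where $D_\ell$ is the number of filter weights in the first $\ell$ layers.
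\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) apply the same filters at every position of an image. Group convolutional neural networks (GCNNs), due to \citet{cohen}, extend this weight sharing from translations to other groups. If the last layer is pooled globally, the number of parameters does not depend on the number $r$ of group elements on which the input is sampled. One architecture thus defines a whole sequence of function classes, indexed by the resolution $r$.

These classes get richer as $r$ grows. \citet{source} proved that the Vapnik-Chervonenkis (VC) dimension of a ReLU GCNN with $L$ layers is at most $4(W_1+\dots+W_L)\log_2 r$ plus a term free of $r$, where $W_\ell$ counts the parameters in the first $\ell$ layers. They also built one shallow architecture with $W$ parameters whose VC dimension is of order $W\log_2 r$. This leaves open what resolution costs in an architecture that is handed to us. Does the ratio of its VC dimension to $\log_2 r$ converge, and what does the limit count?

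We show that for the usual filters the limit is the number of filter weights. The reason is geometric. The network is a piecewise affine function of its input, and each kink of this function that can be moved independently of the others stores $\log_2 r$ labels. We also find the limit when the kernel basis is chosen in the worst way at each resolution. A filter weight in layer $\ell$ then counts exactly $L-\ell+1$ times.

The closest earlier result with a sharp constant is due to \citet{petersen}. For one layer with one frozen, suitably chosen kernel and two trainable biases, they obtain $\log_2 r+O(\log\log r)$. For deep networks, the available results concern orders of magnitude. This applies to fully connected networks \citep{bmm,bhlm}, CNNs \citep{kohler}, GCNNs \citep{source} and transformers \citep{yang}, and the lower bounds in this literature use architectures designed for the proof. A logarithmic dependence on the number of pooled terms is also known in multi-instance learning \citep{sabato}. We are not aware of earlier work that gives the leading constant for a prescribed deep architecture. Our proof borrows from the study of identifiability the idea that the kinks of a ReLU network reveal its parameters up to rescaling \citep{phuong,rolnick,grigsby}. In particular, \citet{grillo} find open sets of identifiable parameters for fully connected networks of widths at least two. We need a different statement, for shared weights and a pooled output, and prove it directly.

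\section{GCNNs}

\subsection{GCNN architecture}

We use the model of \citet{source}. Let $G$ be a group with identity $e$, and let the discretization $G^r$ be any subset with $r$ elements. A \emph{kernel basis} consists of linearly independent functions $\K_1,\dots,\K_k:G\to\R$. They act on functions $h:G^r\to\R$ by
\[
(\K_s*h)(g)=\sum_{g'\in G^r}\K_s(g^{-1}g')\,h(g').
\]
An \emph{architecture} is a tuple $(k,m_0,\dots,m_L)$ of positive integers, with $m_\ell$ the number of channels in layer $\ell$. The input $f:G^r\to\R^{m_0}$ has components $h_{0,1},\dots,h_{0,m_0}$. For $\ell=1,\dots,L$ and $j=1,\dots,m_\ell$, put
\begin{align*}
\xi_\ell(g)&=\big((\K_s*h_{\ell-1,i})(g)\big)_{i,s}\in\R^{m_{\ell-1}\times k},\\
z_{\ell,j}(g)&=\langle w_{\ell,j},\xi_\ell(g)\rangle-b_{\ell,j},\qquad
h_{\ell,j}(g)=\sigma\big(z_{\ell,j}(g)\big),
\end{align*}
where $\sigma(t)=\max\{t,0\}$. We call $\xi_\ell(g)$ the \emph{feature matrix} and $u=(\ell,j,g)$ a \emph{neuron}. Its preactivation is $z_u=z_{\ell,j}(g)$ and its output is $h_u=h_{\ell,j}(g)$. The parameter vector $\theta$ consists of the \emph{filter weights}, which are the entries of the matrices $w_{\ell,j}$, and the biases $b_{\ell,j}$. The network returns
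\[
H_\theta(f)=\sum_{j=1}^{m_L}\sum_{g\in G^r}h_{L,j}(g),
\]
and $\cH=\cH(k,m_0,\dots,m_L,r)$ denotes the class of all $H_\theta$. We write
\[
D_\ell=k\sum_{i=1}^{\ell}m_{i-1}m_i,\qquad D=D_L,\qquad \bar D=\sum_{\ell=1}^L D_\ell,\qquad U=\sum_{\ell=1}^L m_\ell .
\]
There are $D$ filter weights and $W=D+U$ parameters.

\subsection{Finitely supported kernels}\label{sec:local}

Suppose that the basis functions vanish outside a finite set $S$ with $e\in S=S^{-1}$. We call the basis \emph{standard} if, in addition, its span contains the indicator function $\mathbf 1_e$ of the identity. The $3\times3$ filters of a CNN are standard, and so are the filters on the groups $p4$ and $p4m$ in \citet{cohen}.

Write $S^i$ for the set of products of $i$ elements of $S$. A \emph{window} is a set $gS^{4L}$ contained in $G^r$, and $N$ denotes the largest number of disjoint windows. The set $gS^{4L}$ meets $g'S^{4L}$ only if $g'\in gS^{8L}$. Hence, if $gS^{4L}\subset G^r$ for a fixed fraction of all $g\in G^r$, a greedy choice gives $N\ge cr$ with $c>0$ independent of $r$. This covers large square images and all finite groups.

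With such kernels the layers can also be evaluated on the whole of $G$. Let $\cX$ be the finite-dimensional space of functions $x:G\to\R^{m_0}$ that vanish outside $S^{2L}$. Indicating the input in the notation, we define the \emph{local response}
\[
\Phi_\theta(x)=\sum_{j=1}^{m_L}\sum_{g\in S^{3L}}\big(h_{L,j}(g;x)-h_{L,j}(g;0)\big),\qquad x\in\cX .
\]
It is continuous and piecewise affine in $x$, and it does not involve $G^r$.

\section{VC dimension of a fixed GCNN architecture}

Let $\sign(t)=1$ for $t>0$ and $\sign(t)=-1$ otherwise.

\begin{definition}[Growth function, VC dimension]
The growth function $\Pi_\cH(m)$ is the maximum, over inputs $f_1,\dots,f_m$, of the number of vectors $(\sign(H_\theta(f_i)-b))_{i\le m}$ with $\theta\in\R^W$ and $b\in\R$. The inputs are shattered if all $2^m$ vectors occur. The VC dimension $\VC(\cH)$ is the largest size of a shattered set.
\end{definition}

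Throughout, $r\ge4$.

\begin{theorem}[Standard kernels]\label{thm:standard}
Let the basis be standard and let $m_1,\dots,m_L\ge2$. For every group and every discretization with $N\ge1$,
\[
D\log_2\frac{N}{4D}\;\le\;\VC(\cH)\;\le\;D\log_2 r+C\log_2\log_2 r,
\]
where $C$ depends only on the architecture and on $|S|$. In particular, along discretizations with $N\ge cr$,
\[
\VC(\cH)=D\log_2 r+O(\log\log r).
\]
\end{theorem}

Without the assumptions on the widths and the basis, $D$ has to be replaced by the following quantity.

\begin{definition}[Independent kinks]\label{def:kinks}
The local response has $\kappa$ independent kinks if there are affine maps $\gamma_1,\dots,\gamma_\kappa:[0,1]\to\cX$ and signs $\varepsilon_1,\dots,\varepsilon_\kappa\in\{-1,1\}$ with the following property. For every $\tau\in(0,1)^\kappa$ there is a $\theta$ such that, for all $p\le\kappa$ and suitable reals $\alpha_p,\alpha_p',\beta_p$,
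\begin{equation}\label{eq:kink}
\Phi_\theta(\gamma_p(t))=\alpha_p+\alpha'_pt+\beta_p\,\sigma(t-\tau_p)\quad\text{on }[0,1],\qquad \varepsilon_p\beta_p>0 .
\end{equation}
\end{definition}

\begin{theorem}[Finitely supported kernels]\label{thm:integer}
Fix any architecture and any finitely supported basis on $\Z^\nu$. The largest number $\kappa$ of independent kinks is at most $D$. On the periodic grids $(\Z/n\Z)^\nu$, with $r=n^\nu\to\infty$,
\[
\VC(\cH)=\kappa\log_2 r+O(\log\log r).
\]
\end{theorem}

The inequality $\kappa\le D$ can be strict. Take $k=1$, $\K_1=\mathbf 1_e$ and $m_0=\dots=m_L=1$. By induction on $L$, the local response is an affine function of $x\in\R$ clipped to an interval. Thus $\kappa\le2$, whereas $D=L$. Some condition on the widths is therefore needed in Theorem~\ref{thm:standard}.

When a continuous group is sampled more finely, the support of a kernel contains more and more points. The upper bound of \citet{source} allows for this, since it holds for all bases at once. The next theorem gives the best constant in a bound of that kind.

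\begin{theorem}[Arbitrary kernels]\label{thm:worst}
For every architecture there is a constant $C$ with the following properties. For all groups, discretizations and bases,
\[
\VC(\cH)\le\bar D\log_2 r+C\log_2\log_2 r .
\]
For every $r\ge C$, there is a basis on the cyclic group $G=G^r=\Z/r\Z$ with
\[
\VC(\cH)\ge\bar D\log_2 r-C .
\]
\end{theorem}

So the sum over the layers in Theorem~3.3 of \citet{source} is necessary for every architecture. Only the factor $4$ and the biases can be removed from its coefficient of $\log_2 r$. As an example, take seven layers with ten channels each, $m_0=1$ and $k=9$. Their coefficient is $79\,240$. The exact coefficient is $19\,530$ for the worst basis and $5\,490$ for $3\times3$ filters.

Theorems~\ref{thm:standard} and~\ref{thm:worst} hold with the same $D$ and $\bar D$ if the $m_L$ pooled channels are passed to a trainable fully connected ReLU network of fixed size. Only $C$ changes; see the end of Section~\ref{app:upper}.

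\section{Proof sketch of Theorems~\ref{thm:standard} and~\ref{thm:integer}}

All lemmas of this section and the next are proved in the supplementary material. The upper bounds adapt the sign counting arguments of \citet{goldberg} and \citet{bmm}. The biases drop out because rescaling a channel does not change which neurons are active.

\begin{lemma}\label{lem:upper}
For every basis, $\VC(\cH)\le\bar D\log_2 r+C\log_2\log_2 r$, where $C$ depends only on the architecture. If the basis is supported in $S$, the same holds with $D$ in place of $\bar D$ and with $C$ depending also on $|S|$.
\end{lemma}

For the lower bound, we place closely spaced points of a segment $\gamma_p$ in separate windows. Small perturbations of this one input then reveal between which two points the kink lies. That the position of a kink can encode $\log_2 r$ labels is also the idea behind \citet{petersen} and Lemma~5.4 of \citet{source}.

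\begin{lemma}\label{lem:shatter}
If the local response has $\kappa\ge1$ independent kinks and $N\ge1$, then $\VC(\cH)\ge\kappa\log_2\big(N/(4\kappa)\big)$.
\end{lemma}

It remains to find the kinks. We choose the layers one after the other, so that each channel of layer $\ell$ changes sign at $km_{\ell-1}$ inputs with affinely independent feature matrices. Two channels per layer are made almost opposite. Then one of them is always active, and the later layers do not hide the kinks of the earlier ones.

\begin{lemma}\label{lem:kinks}
If the basis is standard and $m_1,\dots,m_L\ge2$, then the local response has $D$ independent kinks.
\end{lemma}

Lemmas~\ref{lem:upper}--\ref{lem:kinks} together give Theorem~\ref{thm:standard}. For Theorem~\ref{thm:integer} we need a converse to Lemma~\ref{lem:shatter}. It is obtained by counting positions of the kinks instead of activation patterns.

\begin{lemma}\label{lem:converse}
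In the setting of Theorem~\ref{thm:integer}, there is an integer $\kappa_0\ge0$ such that the local response has $\kappa_0$ independent kinks and $\VC(\cH)\le\kappa_0\log_2 r+O(\log\log r)$.
\end{lemma}

For large $n$, reduction modulo $n$ is injective on $S^{4L}$. The periodic grid then has the same local response as $\Z^\nu$, and $N\ge cr$. Letting $r\to\infty$ in Lemmas~\ref{lem:upper}, \ref{lem:shatter} and~\ref{lem:converse} shows that $\kappa=\kappa_0\le D$, and Theorem~\ref{thm:integer} follows.

\section{Proof sketch of Theorem~\ref{thm:worst}}

The upper bound is contained in Lemma~\ref{lem:upper}. For the lower bound we first allow a freer wiring. A \emph{block network} has blocks $B=1,\dots,V$. Each block has a level in $\{0,\dots,L\}$ and $n$ sites $(B,a)$, $a=1,\dots,n$. A site of level $\ell$ holds a vector $h(B,a)\in\R^{m_\ell}$, and the vectors of level $0$ form the input. At a site of level $\ell\ge1$, the $s$-th column of the feature matrix $\xi(B,a)$ is
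\begin{equation}\label{eq:block}
\sum_{B'\text{ of level }\ell-1}\Big(c_{B,B',s}\,h(B',a)+c'_{B,B',s}\sum_{a'=1}^n h(B',a')\Big)
\end{equation}
with fixed real couplings $c$ and $c'$, and $h_j(B,a)=\sigma(\langle w_{\ell,j},\xi(B,a)\rangle-b_{\ell,j})$. The output is the sum of all entries at level $L$. The trainable parameters are thus those of the given architecture.

\begin{lemma}\label{lem:blocks}
There are $V$ and $C$, depending only on the architecture, such that for every $n\ge C$ some block network with $V$ blocks of $n$ sites shatters at least $\bar D\log_2 n-C$ inputs. The inputs are nonnegative and the parameters used have positive filter weights. For these inputs and parameters, every level below $L$ has three blocks that hold a nonzero vector at each site.
\end{lemma}

In the construction, each filter weight of layer $\ell$ controls one kink. We read off the position of this kink with precision of order $1/n$, magnify the remainder by a sawtooth function with $n$ teeth, and repeat this in every later layer. This is a form of bit extraction \citep{bmm,bhlm}. The new difficulty is that the weights doing the extraction must store labels themselves, so they cannot be set to convenient values. A fixed point argument resolves this.

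The second step realizes the wiring by convolutions. The blocks are spread out over the cyclic group, and large negative kernel values switch off all other positions.

\begin{lemma}\label{lem:embed}
Consider a block network together with finitely many inputs and parameters that have the properties in the last two sentences of Lemma~\ref{lem:blocks}. If $r\ge\max\{2n5^{V+1},2k\}$, the sites can be embedded in $\Z/r\Z$ and a basis can be chosen such that the following holds. For these parameters and these inputs, extended by zero, the GCNN and the block network have the same output.
\end{lemma}

Taking $n=\lfloor r/(2\cdot5^{V+1})\rfloor$ in the two lemmas proves Theorem~\ref{thm:worst}.

\section{Conclusion}

We determined the coefficient of $\log_2 r$ in the VC dimension of a fixed GCNN. With standard filters and at least two channels per layer, each filter weight contributes one. With the worst kernel basis, it contributes one for its own layer and one for each later layer. Biases and fully connected layers after the pooling do not contribute.

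The upper bounds are sharp for a fixed architecture as $r\to\infty$. They do not say that the resolution term dominates at the image sizes used in practice. We also leave open the exact size of the second-order term.

\appendix
\section{Supplementary material}

Constants $C$ may change from line to line and never depend on $r$, $n$ or $m$.

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

\begin{lemma}[Lemma 1 in \citealp{bmm}]\label{lem:warren}
If $M\ge q$, then $M$ polynomials of degree at most $t$ in $q$ variables have at most $2(2\mathrm{e}Mt/q)^q$ sign vectors.
\end{lemma}

For fixed $q$ and $t$, the number of sign vectors is therefore at most $CM^q$ for all $M\ge1$. We also use that, for fixed $\kappa\ge0$,
\begin{equation}\label{eq:solve}
2^m\le Cr^\kappa m^C\quad\text{implies}\quad m\le\kappa\log_2 r+C'\log_2\log_2 r .
\end{equation}
Indeed, taking logarithms and using $C\log_2m\le m/2+O(1)$ gives $m=O(\log r)$. Inserting this into the factor $m^C$ gives \eqref{eq:solve}.

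\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix $m$ inputs. The activation pattern of $\theta$ is the list of the signs of all $mrU$ preactivations. Multiplying $(w_{\ell,j},b_{\ell,j})$ by a positive number, and dividing the outgoing weights of this channel (if any) by the same number, does not change the pattern. Hence every pattern is attained with all biases in $\{-1,0,1\}$. Fix one of these $3^U$ choices, so that only the filter weights vary.

Given the pattern of the layers below $\ell$, the $mrm_\ell$ preactivations of layer $\ell$ are fixed polynomials of degree at most $\ell$ in $D_\ell$ variables. By Lemma~\ref{lem:warren}, the pattern extends to layer $\ell$ in at most $C(mr)^{D_\ell}$ ways. In total there are at most $C(mr)^{\bar D}$ patterns.

If the basis is supported in $S$, each neuron depends on at most $A=U|S|^L$ earlier neurons. Its preactivation equals one of at most $2^A$ polynomials, and the signs of those earlier neurons decide which one. By induction over the layers, the signs of all these polynomials determine the pattern. There are at most $2^AmrU$ of them, in $D$ variables. In this case there are thus at most $C(mr)^D$ patterns.

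Now let $\theta$ be unrestricted again. Among the $\theta$ with a given pattern, the $m$ numbers $H_\theta(f_i)-b$ are fixed polynomials of degree at most $L$ in $W+1$ variables. They have at most $Cm^{W+1}$ sign vectors. Hence $\Pi_\cH(m)\le Cr^{\bar D}m^C$ in general and $\Pi_\cH(m)\le Cr^Dm^C$ for a basis supported in $S$. Apply \eqref{eq:solve}.
\end{proof}

Suppose that a fully connected ReLU network of fixed size follows the pooling. Listing its activation patterns replaces the $m$ polynomials in the last step by $Cm$ polynomials of bounded degree in a bounded number of variables, so the upper bounds persist. The lower bounds persist because such a network can return the sum of its nonnegative inputs.

\subsection{Proof of Lemma~\ref{lem:shatter}}

The tail sums of a vector in $\R^n$ can be prescribed freely. Hence, for every set $J\subset\{2,\dots,n\}$ with $2^\mu$ elements, there are $v^1,\dots,v^\mu\in\R^n$ such that
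\begin{equation}\label{eq:tails}
\sum_{a=1}^n v^i_a=0\ \text{ for all } i,\qquad\text{and}\qquad
d\mapsto\Big(\sum_{a\ge d}v^i_a\Big)_{i\le\mu}\ \text{ maps $J$ onto }\{-1,1\}^\mu .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:shatter}]
We may assume $N>4\kappa$. Put $n=\lfloor N/\kappa\rfloor$ and $\mu=\lfloor\log_2(n-1)\rfloor$, so that $2^{\mu+1}\ge n\ge N/(2\kappa)$. Choose $J$ and $v^i$ as in \eqref{eq:tails}, and disjoint windows $g_{p,a}S^{4L}$ for $p\le\kappa$ and $a\le n$.

Given $x_{p,a}\in\cX$, define an input by $f(g_{p,a}g)=x_{p,a}(g)$ for $g\in S^{2L}$, and $f=0$ elsewhere. A last-layer neuron at a point of $g_{p,a}S^{3L}$ depends only on the window $(p,a)$. A last-layer neuron outside all these sets has the same value as for the zero input. Therefore
\begin{equation}\label{eq:additive}
H_\theta(f)=H_\theta(0)+\sum_{p,a}\Phi_\theta(x_{p,a}).
\end{equation}
Let $t_a=a/(n+1)$, and let $f^0$ be the input with $x_{p,a}=\gamma_p(t_a)$. For $p\le\kappa$ and $i\le\mu$, obtain $f^{p,i}$ from $f^0$ by replacing $t_a$ with $t_a+\eta v^i_a$ in the windows with first index $p$. Here $\eta>0$ is so small that $|\eta v_a^i|<1/(2n+2)$ for all $a$ and $i$.

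Given $d_1,\dots,d_\kappa\in J$, let $\tau_p$ be the midpoint of $t_{d_p-1}$ and $t_{d_p}$, and take $\theta$ from Definition~\ref{def:kinks}. No perturbation crosses a kink. By \eqref{eq:kink}, \eqref{eq:additive} and $\sum_av^i_a=0$,
\[
H_\theta(f^{p,i})-H_\theta(f^0)=\eta\,\beta_p\sum_{a\ge d_p}v^i_a .
\]
With the threshold $b=H_\theta(f^0)$, the label of $f^{p,i}$ is $\varepsilon_p\sum_{a\ge d_p}v_a^i$. By \eqref{eq:tails}, all $2^{\kappa\mu}$ labelings occur.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kinks}}

We say that a function \emph{changes sign at} a point if it takes positive and negative values in every neighborhood of that point.

\begin{lemma}\label{lem:curve}
Let $Q$ be an open convex set and let $\xi:Q\to\R^q$ be continuous and piecewise affine, with image contained in no affine hyperplane. There is a nonempty open set $\Lambda=-\Lambda$ of affine functions on $\R^q$ such that, for each $\lambda\in\Lambda$, the function $\lambda\circ\xi$ changes sign at $q$ points whose images under $\xi$ are affinely independent.
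\end{lemma}

\begin{proof}
Take a polygonal path in $Q$ whose image affinely spans $\R^q$, and subdivide it so that $\xi$ is affine on each edge. As we add one edge at a time, the affine hull of the image runs through subspaces $A_0\subset\dots\subset A_q$ with $\dim A_i=i$. The step from $A_{i-1}$ to $A_i$ occurs on an edge with image $[y_i,y_i']$, where $y_i\in A_{i-1}$ and $y'_i\in A_i\setminus A_{i-1}$.

Let $\Lambda$ be the open set defined by $\lambda(y_i)\lambda(y_i')<0$ for all $i$. It is nonempty by induction. If an affine function on $A_{i-1}$ satisfies the first $i-1$ inequalities, add a small constant to get $\lambda(y_i)\ne0$, and extend it to $A_i$ with $\lambda(y_i')=-\lambda(y_i)$. For $\lambda\in\Lambda$, the function $\lambda\circ\xi$ changes sign at an interior point of the $i$-th of these edges. The image of that point lies in $A_i\setminus A_{i-1}$, which gives the independence.
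\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kinks}]
Let $Q\subset\cX$ be the set of $x$ with all entries in $(-1,1)$. The local response is computed by the finite set $\cU$ of neurons $(\ell,j,g)$ with $g\in S^{4L-\ell}$.

\medskip\noindent\textbf{Step 1: Three nonzero polynomials.}
Call $\pi:\cU\to\{0,1\}$ \emph{full} if for every $\ell$ and every $g\in S^{4L-\ell}$ there is a $j$ with $\pi(\ell,j,g)=1$. Replace the rule $h_v=\sigma(z_v)$ by $h_v=\pi(v)z_v$ for all $v\in\cU$. The resulting preactivations $z^\pi_v$ are affine in $x$. Their coefficients are polynomials in the parameters up to the layer of $v$, over the countable field $\mathbb F$ generated by the values of the basis functions.

Fix a full $\pi$ and a neuron $u=(\ell,j,g)$ with $g\in S$. Let $a_v$ be the coefficient of the input entry $x_1(g)$ in $z_v^\pi$, and let $c_v$ be the constant term. Let $\beta_u$ be the coefficient of $h_u$, regarded as a free variable, in the sum of the last-layer outputs. We claim that
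\begin{equation}\label{eq:generic}
a_u,\qquad \beta_u,\qquad a_uc_v-a_vc_u\quad(v\in\cU,\ v\ne u)
\end{equation}
are nonzero polynomials in $\theta$.

To see this, choose the filter weights so that every kernel equals $\mathbf 1_e$, and leave the biases free. Different group elements then do not interact. Since $\pi$ is full, $\beta_u$ is a positive integer, and so is $a_v$ for every neuron $v$ located at $g$. If $v$ is located elsewhere, then $a_v=0$, and $a_uc_v$ depends on the bias of $v$. If $v$ is located at $g$, take whichever of $u$ and $v$ lies in the higher layer, or either one in case of a tie. Its bias occurs in exactly one of $c_u$ and $c_v$. This proves the claim.

We will choose all parameters algebraically independent over $\mathbb F$. Then none of the quantities \eqref{eq:generic} vanishes, for any full $\pi$. We will also arrange that
\begin{equation}\label{eq:alive}
z_{\ell,1}(g)+z_{\ell,2}(g)>0\qquad\text{for all }x\in Q\text{ and } g\in S^{4L-\ell}.
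\end{equation}

\medskip\noindent\textbf{Step 2: Isolating one neuron.}
Suppose that layers $1,\dots,\ell'$ have been chosen in this way. Let $u$ be a neuron of these layers, located in $S$, and suppose that $z_u$ takes positive and negative values on an open convex set $O\subset Q$. We claim that $O$ contains a point at which $z_u$ is the only vanishing preactivation among the neurons of $\cU$ in these layers.

For $v\ne u$ in these layers and full $\pi$, the affine functions $z_u^\pi$ and $z_v^\pi$ are linearly independent by \eqref{eq:generic}. Their common zero set is empty or has codimension two. Removing these finitely many sets from $O$ leaves a dense connected set, on which $z_u$ must have a zero $x$. Put $\pi(v)=1$ if $z_v(x)>0$ or $v$ lies above layer $\ell'$, and $\pi(v)=0$ otherwise. This $\pi$ is full by \eqref{eq:alive}, and $z_v(x)=z^\pi_v(x)$ for all $v$ up to layer $\ell'$. Hence $z_v(x)\neq0$ for $v\ne u$.

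\medskip\noindent\textbf{Step 3: Choice of the layers.}
We choose the layers inductively, so that \eqref{eq:alive} and the following two properties hold.
\begin{itemize}
\item[(i)] For each $j$, the function $z_{\ell,j}(e)$ changes sign at $km_{\ell-1}$ points of $Q$ with affinely independent feature matrices $\xi_\ell(e)$.
\item[(ii)] The constant $1$ and the functions $h_{\ell,j}(g)$, for $j\le m_\ell$ and $g\in S$, are linearly independent on $Q$.
\end{itemize}
Property (ii) is clear for $\ell=0$. Assume it for $\ell-1$. As the basis functions are linearly independent, no nontrivial linear combination of the entries of $\xi_\ell(e)$ is constant on $Q$. Let $\Lambda$ be the set that Lemma~\ref{lem:curve} provides for $\xi_\ell(e)$.

Choosing layer $\ell$ means choosing the affine functions $\lambda_j=\langle w_{\ell,j},\cdot\rangle-b_{\ell,j}$. Take all of them in $\Lambda$, with $\lambda_2=-\lambda_1+\eta$ for a small constant $\eta>0$. Then (i) and \eqref{eq:alive} hold. Both survive small changes of the layer, because $\Lambda$ is open and the feature matrices are bounded on $Q$. We can therefore make the new parameters algebraically independent over the countable field generated by $\mathbb F$ and the earlier parameters.

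For (ii), let $u=(\ell,j,g)$ with $g\in S$. Since $gS^\ell\subset S^{2L}$, translation shows that $z_u$ takes the same values on $Q$ as $z_{\ell,j}(e)$. Apply Step 2 with $O=Q$ and $\ell'=\ell$. Near the resulting point, $h_u$ is not affine because $a_u\ne0$, while all other functions in (ii) are affine. So $h_u$ has coefficient zero in every vanishing linear combination, and (ii) follows.

Denote the final parameter vector by $\theta^*$.

\medskip\noindent\textbf{Step 4: The kinks move independently.}
Property (i) supplies $\sum_\ell km_{\ell-1}m_\ell=D$ points, each attached to a neuron $u_p=(\ell,j,e)$. Apply Step 2, with $\ell'=L$, in balls around these points that are small enough to preserve the affine independence. We obtain points $x_1,\dots,x_D$ such that $u_p$ is the only neuron of $\cU$ with zero preactivation at $x_p$.

Let $x^\circ\in\cX$ have the value $1$ in the first channel at $e$, and zeros elsewhere. For small $|t|$ and $\theta$ near $\theta^*$, all neurons other than $u_p$ keep their signs at $x_p+tx^\circ$. Thus
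\[
\Phi_\theta(x_p+tx^\circ)=(\text{affine in }t)+\beta_p(\theta)\,\sigma\big(a_p(\theta)t+\zeta_p(\theta)\big),
\]
where $a_p,\beta_p,\zeta_p$ are polynomials and $\zeta_p$ is the preactivation of $u_p$ at $x_p$. We have $\zeta_p(\theta^*)=0$, and $a_p(\theta^*)\beta_p(\theta^*)\ne0$ by \eqref{eq:generic}. The kink lies at $t_p(\theta)=-\zeta_p(\theta)/a_p(\theta)$, and the jump of the slope there has the sign of $\beta_p(\theta^*)$.

The function $\zeta_p$ depends only on earlier layers and on $(w_{\ell,j},b_{\ell,j})$. Its gradient in the latter variables is $(\xi_\ell(e;x_p),-1)$. For the points attached to one neuron, these vectors are linearly independent. The Jacobian of $(\zeta_p)_{p\le D}$ at $\theta^*$ is therefore block triangular with diagonal blocks of full row rank, so it has rank $D$. The same holds for $(t_p)_{p\le D}$, since $\nabla t_p=-\nabla\zeta_p/a_p$ at $\theta^*$. Hence the image of any neighborhood of $\theta^*$ under $(t_p)_{p\le D}$ contains a cube $[-\rho,\rho]^D$. For small $\rho$, the maps $\gamma_p(t)=x_p+\rho(2t-1)x^\circ$ satisfy Definition~\ref{def:kinks}.
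\end{proof}

\subsection{Proof of Lemma~\ref{lem:converse}}

We use the following standard facts on semialgebraic sets \citep[Chapter 2]{bcr}. They are closed under first-order definitions. Their dimension equals that of the Zariski closure and does not increase under semialgebraic maps. A set of dimension $\kappa$ has a coordinate projection to $\R^\kappa$ with nonempty interior, and so it is not a countable union of semialgebraic sets of smaller dimension. We also need a version of Lemma~\ref{lem:warren} on varieties.

\begin{lemma}[\citealp{bpr}]\label{lem:bpr}
Consider a real algebraic subset of $\R^q$ of dimension $\kappa$, defined by polynomials of degree at most $t$. On this set, $M$ polynomials of degree at most $t$ realize at most $\sum_{i\le\kappa}\binom Mi4^i\,t(2t-1)^{q-1}$ sign conditions in $\{-,0,+\}^M$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:converse}]
Let $q=\dim\cX$. Call an affine hyperplane in $\cX$ a \emph{kink hyperplane} of $\Phi_\theta$ if $\Phi_\theta$ fails to be differentiable on a nonempty relatively open part of it. Define $z_v^\pi$ as in the previous proof, now for all $\pi:\cU\to\{0,1\}$. The nonconstant $z_v^\pi$ define an arrangement of at most $M=|\cU|2^{|\cU|}$ hyperplanes, and $\Phi_\theta$ is affine on each of its cells. So there are at most $M$ kink hyperplanes. Across a facet that lies in no kink hyperplane, the two affine pieces agree. It follows that $\Phi_\theta$ is affine on each closed cell of the arrangement of the kink hyperplanes alone.

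Let $\cZ$ be the set of $M$-tuples of affine functions on $\cX$ with two properties. Each entry is zero or has a coefficient vector of norm one. Moreover, for some $\theta$, the zero sets of the nonzero entries are exactly the kink hyperplanes of $\Phi_\theta$. The map $(\theta,x)\mapsto\Phi_\theta(x)$ is semialgebraic, and hence so is $\cZ$. Put $\kappa_0=\dim\cZ$.

\medskip\noindent\textbf{Upper bound.}
Build an input $f$ from the zero input by inserting its values one grid point at a time. Inserting the value at $g$ affects only the last-layer neurons in $gS^L$, and these depend only on the current values in $gS^{2L}$. For large $n$, the output therefore changes by $\Phi_\theta(x)-\Phi_\theta(x')$, where $x$ and $x'$ are the translated restrictions to $gS^{2L}$ after and before the insertion. For $m$ inputs, the numbers $H_\theta(f_i)-H_\theta(0)$ are thus fixed signed sums of the values of $\Phi_\theta$ at $2mr$ fixed points.

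Record the signs, in $\{-,0,+\}$, of all entries of a tuple in $\cZ$ at all these points. These are signs of $2mrM$ linear functions of the tuple. By Lemma~\ref{lem:bpr}, applied to the Zariski closure of $\cZ$, there are at most $C(mr)^{\kappa_0}$ records. A record divides the points into at most $3^M$ groups, and $\Phi_\theta$ is affine on each group for every $\theta$ with this record. So $(H_\theta(f_i)-b)_{i\le m}$ lies in a linear space of dimension at most $3^M(q+1)+1$ that depends only on the record. By Lemma~\ref{lem:warren}, $\Pi_\cH(m)\le Cr^{\kappa_0}m^C$. Now apply \eqref{eq:solve}.

\medskip\noindent\textbf{Independent kinks.}
Assume $\kappa_0\ge1$, and consider a tuple in $\cZ$ together with a corresponding $\theta$. For each nonzero entry $\lambda$ there is a ball, centered on $\{\lambda=0\}$, on which $\Phi_\theta$ is an affine function plus a nonzero multiple of $|\lambda|$. In this ball, choose $q$ segments with rational endpoints that cross $\{\lambda=0\}$ at affinely independent points. On each of them $\Phi_\theta$ has the form \eqref{eq:kink}. Call the list of the indices of the nonzero entries, the segments and the signs of the slope jumps a \emph{type}. There are countably many types.

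For a given type, let $\mathcal T$ be the semialgebraic set of all vectors $\tau$ for which some $\theta$ satisfies \eqref{eq:kink} on all listed segments with the listed signs. Since $q$ affinely independent points determine a hyperplane, a tuple of this type is recovered semialgebraically from a point of $\mathcal T$, up to the signs of its entries. So $\cZ$ is covered by countably many semialgebraic images of subsets of the sets $\mathcal T$. Consequently some $\mathcal T$ has dimension at least $\kappa_0$, and its projection to some $\kappa_0$ coordinates contains a box. Keep the corresponding segments and shorten them to the sides of this box. They satisfy Definition~\ref{def:kinks}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blocks}}

\begin{proof}
Fix the biases at $b_{\ell,j}=j$. The vector $w\in\R^D$ of filter weights will vary near the point $w^*$ with all entries equal to one. At $w^*$, channel $j$ has the preactivation $\Sigma-j$, where $\Sigma$ is the sum of the entries of the feature matrix. We write $\mathbf e_i$ for unit vectors and $\mathbf E_q$ for the matrix with a single one in position $q=(i,s)$.

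\medskip\noindent\textbf{Step 1: Offsets and lines.}
At each level $\ell<L$ we build $m_\ell$ \emph{constant blocks}. Each holds the same vector at all its sites, and at $w^*$ these vectors form a basis of $\R^{m_\ell}$. At level $0$ we use the inputs $\mathbf e_1,\dots,\mathbf e_{m_0}$. Once level $\ell-1$ is built, \eqref{eq:block} lets us add an \emph{offset} to the feature matrix of any block of level $\ell$. The offset is the same at all sites, depends only on the weights of layers below $\ell$, and has any prescribed value at $w^*$. Give the $i$-th constant block of level $\ell$ an offset with entry sum $i+1/2$. At $w^*$ it then holds $(\sigma(i+1/2-j))_j$, and these vectors form a triangular basis. We include three copies of each constant block, which gives the last assertion of the lemma.

A \emph{line} is a sequence of blocks of levels $0,1,2,\dots$ that carries a number $t\in[-1/8,1/8]$ at each site. Its input at that site is $(1/2+t)\mathbf e_1$. Each further block receives the preceding one, site by site, in its first column, together with an offset of entry sum $1$. At $w^*$ only channel $1$ is active, and the site again holds $(1/2+t)\mathbf e_1$. All preactivations in constant blocks and lines are bounded away from zero. For $w$ near $w^*$, the vectors they hold are therefore polynomial in $w$ and affine in $t$.

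\medskip\noindent\textbf{Step 2: Stages.}
Let $n\ge2$, $\delta=1/(16n)$ and $t_a=(2a-n)\delta$. Define the sawtooth function
\[
T(y)=\frac1\delta\sum_{a=1}^n\big(\sigma(t_a+\delta-y)-2\sigma(t_a-y)+\sigma(t_a-\delta-y)\big)
=\sum_{a=1}^n\sigma\Big(1-\frac{|y-t_a|}\delta\Big).
\]
It takes values in $[0,1]$ and increases linearly from $0$ to $1$ on each interval $I_d=(t_d-\delta,t_d)$.

A \emph{stage} of level $\ell$ consists of three blocks $B_{-1},B_0,B_1$ of that level. The block $B_\iota$ receives in its first column the end of a line of its own, which carries $t=t_a+\iota\delta$ at site $a$. Note that $|t|<1/8$. Otherwise the three blocks are wired identically. This defines the base input $f^0$.

Index the filter weights by $p=(\ell,j,q)$. For each $p$ we build a chain of stages of levels $\ell,\ell+1,\dots,L$. This gives $\sum_\ell(L-\ell+1)km_{\ell-1}m_\ell=\bar D$ stages, and the number of blocks does not depend on $n$. We will arrange that each stage has one \emph{marked} channel, with preactivation $A\,(t-y)$, where $A>0$ and the \emph{position} $y$ are common to all sites of the stage. The preactivations of the other channels will have constant nonzero sign for $|t|\le1/8$, so that their outputs are affine in $t$. If $j$ is the marked channel, it follows that
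\begin{equation}\label{eq:second}
\frac1\delta\sum_{a=1}^n\big(h(B_1,a)-2h(B_0,a)+h(B_{-1},a)\big)=A\,T(y)\,\mathbf e_j .
\end{equation}

The first stage of the chain $p=(\ell,j,q)$ has the offset $j\mathbf E_q-\frac12\mathbf E_{(1,1)}$. At $w^*$ its feature matrix is $j\mathbf E_q+t\mathbf E_{(1,1)}$, and channel $j'$ has the preactivation $j-j'+t$. We mark channel $j$. Its position is a smooth function $\tau_p(w)$ with $\tau_p(w^*)=0$.

Every later stage has an offset of entry sum $5/8$. In its first column it also receives $-1/4$ times the vector \eqref{eq:second} of the preceding stage, whose position we denote by $y^-$. At $w^*$, channel $j'$ has the preactivation $1-j'+t+1/8-T(y^-)/4$, which is at most $-3/4$ for $j'\ge2$. We mark channel $1$. Its position is
\begin{equation}\label{eq:recursion}
y=\alpha(w)+\beta(w)\,T(y^-),\qquad \alpha(w^*)=-\tfrac18,\quad\beta(w^*)=\tfrac14 .
\end{equation}

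The functions $\tau_p$, and the functions $A,\alpha,\beta$ of the various stages, are smooth near $w^*$ and do not depend on $n$. Moreover $A(w^*)=1$. Hence there is a neighborhood $\Omega$ of $w^*$, independent of $n$, with the following properties. On $\Omega$ all weights and all $A$ are positive, $\alpha<-1/16$ and $\alpha+\beta>1/16$, and all unmarked preactivations keep their signs for $|t|\le1/8$ and $T\in[0,1]$.

\medskip\noindent\textbf{Step 3: Prescribing all positions.}
For $p=(\ell,j,q)$, the function $\tau_p$ depends only on earlier layers and on $w_{\ell,j}$. If the earlier layers are as in $w^*$, then
\[
\tau_p=j\,\big(1-(w_{\ell,j})_q\big)\big/(w_{\ell,j})_{(1,1)} ,
\]
whose gradient at $w^*$ is $-j\mathbf E_q$. The Jacobian of $(\tau_p)_p$ at $w^*$ is thus triangular and invertible. By the inverse function theorem, there are $\epsilon\in(0,1/16]$ and a continuous map $\omega:[-\epsilon,\epsilon]^D\to\Omega$, both independent of $n$, with $\tau_p(\omega(\mathbf y))=\mathbf y_p$ for all $p$. For large $n$, choose $J\subset\{2,\dots,n\}$ with $2^\mu$ elements, where $\mu\ge\log_2n-C$, such that $I_d\subset[-\epsilon,\epsilon]$ for all $d\in J$.

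Assign an arbitrary digit $d\in J$ to each of the $\bar D$ stages. We claim that some $w\in\Omega$ puts the position of every stage into the interval $I_d$ of its digit. For $w\in\Omega$, $y\in[-\epsilon,\epsilon]$ and $d\in J$, equation \eqref{eq:recursion} has the solution
\[
y^-=t_d-\delta+\delta\,\frac{y-\alpha(w)}{\beta(w)}\in I_d ,
\]
which is continuous in $(w,y)$. Given $\mathbf y\in[-\epsilon,\epsilon]^D$, put $w=\omega(\mathbf y)$. In chain $p$, start with the midpoint of the interval of the last stage. Then solve \eqref{eq:recursion} backwards, each time in the interval of the preceding stage. This ends at a point $\Psi_p(\mathbf y)$ in the interval of the first stage.

The map $\Psi$ sends $[-\epsilon,\epsilon]^D$ continuously into itself, so it has a fixed point $\mathbf y$ by Brouwer's theorem. For $w=\omega(\mathbf y)$, the first position in chain $p$ is $\tau_p(w)=\mathbf y_p=\Psi_p(\mathbf y)$. By \eqref{eq:recursion}, the later positions are then the points found backwards. This proves the claim. Fix one such $w$ for each assignment of digits.

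\medskip\noindent\textbf{Step 4: Reading the digits.}
Take $v^1,\dots,v^\mu$ from \eqref{eq:tails}. For each stage and each $i\le\mu$, define an input by changing $f^0$ so that the line of the middle block $B_0$ carries $t_a+\eta v_a^i$. For the finitely many $w$ just fixed, no preactivation vanishes at $f^0$, because no interval $I_d$ contains a multiple of $\delta$. Choose $\eta>0$ so small that no preactivation changes sign and all carried numbers stay in $[-1/8,1/8]$.

Let $d$ be the digit of the perturbed stage and put $\chi=\sum_{a\ge d}v^i_a\in\{-1,1\}$. The marked channel of $B_0$ is active exactly at the sites $a\ge d$, so its sum over the block changes by $\eta A\chi$. The sums of the other channels do not change, since $\sum_av_a^i=0$.

If the stage has level $L$, the output changes by $\eta A\chi$. Otherwise, the sum over $B_0$ enters the next stage with the positive coupling $1/(2\delta)$. As the weights are positive, the position of that stage moves strictly in the direction $-\chi$. So do all later positions in the chain, because $\beta>0$ and $T$ increases on their intervals. The last stage contributes $A\sum_{a,\iota}\sigma(t_a+\iota\delta-y)$ to the output, which is strictly decreasing in its position $y$. The other chains are unaffected.

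In both cases the change of the output has the sign $\chi$. Take the output at $f^0$ as the threshold. By \eqref{eq:tails} and Step 3, the $\bar D\mu$ inputs receive every possible labeling.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}

\begin{proof}
Place the site $(B,a)$ at $2n5^B+a$. For each pair of blocks with $B'$ one level below $B$, consider the run
\[
R_{B,B'}=\big\{2n(5^{B'}-5^B)+i:\ |i|<n\big\}\subset\Z/r\Z .
\]
The differences $5^{B'}-5^B$ are distinct, so the runs are disjoint and no two of them are adjacent. Their union $\Delta$ has at most $r/2$ elements. At the element of $R_{B,B'}$ with index $i$, let $\K_s$ have the value $c_{B,B',s}\mathbf 1(i=0)+c'_{B,B',s}$. Outside $\Delta$, let all $\K_s$ have values below $-M$, for a large $M$ chosen below. Since $r/2\ge k$, these values can be picked so that $\K_1,\dots,\K_k$ are linearly independent.

We show by induction that layer $\ell$ of the GCNN agrees with the block network at the sites of level $\ell$ and vanishes elsewhere. This is true for $\ell=0$. If it is true for $\ell-1$, then the sites of level $\ell$ receive exactly the features \eqref{eq:block}.

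Let $g$ be any other group element, and consider three blocks of level $\ell-1$ that hold nonzero vectors. We claim that one of their sites $g'$ satisfies $g'-g\notin\Delta$. Suppose not. For each of the three blocks $B''$, the $n$ consecutive differences $g'-g$ then lie in a single run $R_{B,B'}$. This forces
\[
g=2n\big(5^{B''}-5^{B'}+5^B\big)+a\qquad\text{with }1\le a\le n .
\]
Two integers of this form differ by less than $r$. Hence the number in parentheses is the same for all three choices of $B''$. Its expansion in base $5$ with digits in $\{-1,0,1,2\}$ is unique and has at most two positive digits. The digit in place $B''$ is positive unless $B'=B''$. So $B'=B''$ for one of the three blocks. Then $g$ is the site $(B,a)$, which has level $\ell$, a contradiction.

The filter weights are positive and all vectors in layer $\ell-1$ are nonnegative. The site $g'$ therefore contributes at most $-c_0M$ to each preactivation at $g$, where $c_0>0$ is uniform over the finitely many inputs and parameters. The other sites whose difference to $g$ lies outside $\Delta$ contribute at most zero. The remaining contributions and the bias are bounded independently of $M$. For large $M$, all preactivations at $g$ are negative, which completes the induction. The case $\ell=L$ shows that the outputs agree.
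\end{proof}

\end{document}
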